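# Two-stage stochastic equilibrium problems with equilibrium constraints: large deviations of subdifferentials and Nash stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample average approximation of a two-stage stochastic equilibrium problem with equilibrium constraints, under iid sampling and on a compact set of decisions. Each leader's cost is only assumed to be Lipschitz in its own decision, with a modulus having all exponential moments. We prove that the closed graphs of the sampled Clarke and limiting subdifferentials converge almost surely and satisfy a full large deviation principle in the Hausdorff metric. The limit may be larger than the true graph. This gives a necessary and sufficient condition for the uniform exponential bound of Zhang and Xu, and matching upper and lower exponents for approximate Nash stationary points. For a class of models with smooth objectives and additive, absolutely continuous noise, we compute the limit and show that the uniform law holds exactly when Clarke regularity holds almost surely at each point.

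**Keywords:** stochastic equilibrium problems with equilibrium constraints; sample average approximation; Nash stationary point; limiting subdifferential; large deviations

**AMS Subject Classifications:** 90C15; 91A15; 90C33; 60F10

## 1. Introduction

Zhang and Xu [22] studied the sample average approximation (SAA) of a two-stage stochastic equilibrium problem with equilibrium constraints (SEPEC). Their main results, Theorems 4.1 and 4.2, give exponential bounds for the uniform deviation of the sampled Clarke subdifferentials from the true ones, and for the error of sampled Nash-C-stationary points. The bounds require a bounded Lipschitz modulus, almost H-calmness and continuity in mean of the Clarke derivatives, Clarke regularity, and bounded support. The exponents are not identified. This article determines what happens without these conditions.

We first review the related work. One line of research averages the subdifferentials of the individual scenarios and compares the result with an Aumann integral. It includes the laws of large numbers of Artstein and Vitale [1], Shapiro and Xu [16] and Norkin and Wets [12], and the large deviation principle of Cerf [3]. Without regularity, these averages can be much larger than the subdifferential of the sampled objective. Davis and Drusvyatskiy [6] and Ruan [14] obtained rates for weakly convex and convex-composite objectives, which are regular. Chen, Shapiro and Sun [4] proved exponential bounds for two-stage generalized equations.

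Recently, Tian and Royset [18] showed that uniform, graphical and pointwise laws can all fail for subdifferentials of Lipschitz sample averages. In [19] they proved the uniform law, for Clarke and limiting subdifferentials, under a separability or a definability condition. To our knowledge, these are the strongest published positive results without regularity. They do not describe the limit when the uniform law fails. Large deviation principles for empirical processes in the uniform norm, such as Wu's [21], also need a uniform law.

We assume iid sampling, a compact set of decisions, and a Lipschitz modulus with all exponential moments. We prove the following for both the Clarke and the limiting subdifferential.

* The closed graphs of the sampled subdifferentials converge almost surely and satisfy a full large deviation principle. So does their uniform one-sided deviation from the true subdifferentials. The exponential bound of [22, Theorem 4.1(ii)] holds if and only if this deviation tends to zero. We identify its exact exponent at all but countably many error levels (Theorem 4.1).
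* Nash stationary points obey a large deviation upper bound. A matching lower bound holds for approximate stationary points. When the modulus is bounded, the tolerance may tend to zero at any rate slower than $N^{-1/2}$ (Theorem 4.2).
* The exponent for stationary points has a closed form under a weakened version of the conditions in [22]. The same form holds, without regularity, for a class of SEPECs with smooth objectives and additive, absolutely continuous noise. In that class, almost sure Clarke regularity at each point is necessary and sufficient for the uniform law (Theorem 4.3).

Section 2 describes the model. Section 3 gives two problems that explain the form of the results. Section 4 contains the convergence analysis, and Section 5 concludes.

We use the following notation. We write $\mathbb D(A,B):=\sup_{a\in A}d(a,B)$ and $\mathbb H(A,B):=\max(\mathbb D(A,B),\mathbb D(B,A))$. The space of nonempty compact subsets of a metric space $Z$, with the metric $\mathbb H$, is $\mathcal K(Z)$. Vectors carry the Euclidean norm, and other products carry the sum metric unless stated otherwise. For a measure $\mu$, we write $\mu\phi:=\int\phi\,d\mu$, and $\mu^k$ is the $k$-fold product. The projection onto a closed convex set $X$, its normal cone and its tangent cone are $\Pi_X$, $\mathcal N_X$ and $\mathcal T_X$. Finally, $\inf\emptyset=\infty$.

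## 2. The model

Let $X=X_1\times\cdots\times X_M\subset\mathbb R^m$, where each $X_i\subset\mathbb R^{m_i}$ is nonempty, closed and convex. Let $\xi$ have law $P$ with support $\Xi\subset\mathbb R^d$. Given the rivals' decisions $x_{-i}$, leader $i$ solves

$$\min_{x_i\in X_i}\ \mathbb E[f_i(x,y(x,\xi),\xi)],\qquad 0\in H(x,y(x,\xi),\xi)+\mathcal N_Q(y(x,\xi)).\tag{1}$$

Here $Q$ is nonempty, closed and convex, and the second-stage solution $y(x,\xi)$ is unique. Put $v_i(x,\xi):=f_i(x,y(x,\xi),\xi)$. For an iid sample $\xi^1,\dots,\xi^N$ with empirical measure $P_N$, put

$$\vartheta_i(x):=\mathbb E[v_i(x,\xi)],\qquad \vartheta_i^N(x):=\frac1N\sum_{n=1}^Nv_i(x,\xi^n).$$

Fix a nonempty compact set $\mathcal X\subset X$. The following assumption is in force throughout.

**Assumption 2.1** *There are an open set $\mathcal O\supset\mathcal X$ and a Borel function $\kappa>0$, with $\mathbb E[e^{t\kappa(\xi)}]<\infty$ for all $t$, such that each $v_i$ is Borel on $\mathcal O\times\Xi$, is integrable in $\xi$, and satisfies*
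$$|v_i(x,\xi)-v_i(x',\xi)|\le\kappa(\xi)\|x-x'\|$$
*whenever $x,x'\in\mathcal O$ differ only in block $i$.*

### 2.1. Stationarity and measures of error

The symbol $\partial$ denotes either the Clarke subdifferential $\partial^{\rm Cl}$ or the limiting subdifferential $\partial^{\lim}$; see [5,13]. For Lipschitz functions, $\partial^{\rm Cl}=\operatorname{conv}\partial^{\lim}$. Fix one of the two and set

$$\mathcal A\vartheta(x):=\prod_{i=1}^M\partial_{x_i}\vartheta_i(x),\qquad \mathcal A\vartheta^N(x):=\prod_{i=1}^M\partial_{x_i}\vartheta_i^N(x).$$

Let $X^*:=\{x\in\mathcal X:0\in\mathcal A\vartheta(x)+\mathcal N_X(x)\}$. According to the choice of $\partial$, its elements are the Nash-C-stationary or the Nash-M-stationary points in $\mathcal X$.

The residual $r(x,a):=\|x-\Pi_X(x-a)\|$ vanishes exactly when $-a\in\mathcal N_X(x)$. Define

$$S^N_\delta:=\{x\in\mathcal X: r(x,a)\le\delta\text{ for some }a\in\mathcal A\vartheta^N(x)\}.$$

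Thus $S^N_0$ is the set of exact SAA stationary points in $\mathcal X$.

Let $G^N$ be the closure of the graph of $\mathcal A\vartheta^N$ over $\mathcal X$, and let $\bar{\mathcal A}\vartheta^N(x)$ be its section at $x$. We take the closure because a partial subdifferential need not be outer semicontinuous (osc) in $x_{-i}$. It changes nothing when $M=1$. The uniform errors are

$$\Delta^N:=\sup_{x\in\mathcal X}\mathbb D(\mathcal A\vartheta^N(x),\mathcal A\vartheta(x)),\qquad \Delta_{\mathbb H}^N:=\sup_{x\in\mathcal X}\mathbb H(\mathcal A\vartheta^N(x),\mathcal A\vartheta(x)).\tag{2}$$

Theorems 4.1 and 4.2 of [22] concern the following statements, for the Clarke subdifferential and $x^N\in S_0^N$:

$$\Delta^N_{\mathbb H}\to0\quad\text{with probability one (w.p.1)},\tag{3}$$
$$\limsup_{N}\tfrac1N\log\operatorname{Prob}\{\Delta^N\ge\epsilon\}<0\quad\text{for all }\epsilon>0,\tag{4}$$
$$\limsup_{N}\tfrac1N\log\operatorname{Prob}\{d(x^N,X^*)\ge\epsilon\}<0\quad\text{for all }\epsilon>0.\tag{5}$$

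### 2.2. Large deviations

Let $\operatorname{Ent}(\mu)$ be the relative entropy of a probability measure $\mu$ with respect to $P$. Put $\mathcal P:=\{\operatorname{Ent}<\infty\}$ and $\mathcal P_\alpha:=\{\operatorname{Ent}\le\alpha\}$. Each $\mathcal P_\alpha$ is weakly compact. We use the entropy inequality

$$\mu^k\phi\le k\operatorname{Ent}(\mu)+\log P^ke^{\phi}\qquad(\phi\ge0).\tag{6}$$

Random elements $Z^N$ satisfy the *large deviation principle* (LDP) with rate $\mathcal I$ if $\mathcal I$ has compact level sets and, for closed $F$ and open $O$,

$$\limsup_N\tfrac1N\log\operatorname{Prob}\{Z^N\in F\}\le-\inf_F\mathcal I,\qquad \liminf_N\tfrac1N\log\operatorname{Prob}\{Z^N\in O\}\ge-\inf_O\mathcal I.$$

We say that statistics $Z^N$ have the *Sanov property*, with limits $(Z_\mu)_{\mu\in\mathcal P}$, if:

* (S1) for each $\mu\in\mathcal P$, $Z^N\to Z_\mu$ w.p.1 when the sample is drawn from $\mu$;
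* (S2) $\mu\mapsto Z_\mu$ is weakly continuous on each $\mathcal P_\alpha$;
* (S3) under $P$, $Z^N$ satisfies the LDP with rate $\mathcal I(z)=\inf\{\operatorname{Ent}(\mu):Z_\mu=z\}$.

By the contraction principle [7, Theorem 4.2.1], continuous maps preserve this property. All probability spaces are completed.

## 3. Motivating problems

### 3.1. Spurious stationary points

The assertion (3) is stated in [22, Theorem 4.1(i)] under Lipschitz conditions alone. Its proof uses a lemma with an additional continuity hypothesis on difference quotients. By [18], some additional hypothesis is needed. The following example shows this within model (1).

Let $M=1$, $0<c<1$ and $X=\mathcal X=[-c/4,c/4]$. Let $\xi=(\zeta,\eta)$ have independent components, uniform on $\{0,1\}$ and on $[1,2]$. Take $Q=\mathbb R^2_+$ and $H=y-(x,-x)$, so that $y=(\max(x,0),\max(-x,0))$. Let

$$f=cx+\zeta\varphi(y_1,\eta)+(1-\zeta)\varphi(y_2,\eta),\qquad \varphi(t,\eta):=\frac{t^2}{\eta}\sin\frac\eta t,\quad\varphi(0,\eta):=0.$$

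The derivative $\varphi_t=(2t/\eta)\sin(\eta/t)-\cos(\eta/t)$ is bounded by $3$, and $|\mathbb E\varphi_t|\le4|t|$. Hence $\vartheta$ is continuously differentiable, $|\vartheta'(x)-c|\le2|x|$, and $X^*=\{-c/4\}$.

Under any $\mu\ll P$, the numbers $\eta^1,\dots,\eta^N$ are rationally independent w.p.1. By Kronecker's theorem, every point of $[-1,1]^N$ is then a cluster point of $(\cos(\eta^n/t))_n$ as $t\downarrow0$. With $p_N:=P_N\{\zeta=1\}$, both subdifferentials are therefore

$$\partial\vartheta^N(0)=c+\max(p_N,1-p_N)[-1,1].\tag{7}$$

Thus $\Delta^N\ge1/2$. If $c\le1/2$, the point $0\notin X^*$ is SAA stationary for every $N$, w.p.1. Nevertheless, the sets (7) converge. Their limit lies strictly between $\partial\vartheta(0)=\{c\}$ and the Aumann integral $\mathbb E[\partial v(0,\xi)]=[c-1,c+1]$.

### 3.2. The two-sided error need not converge

The next example explains why the general theorem concerns $G^N$ and $\Delta^N$ rather than $\Delta^N_{\mathbb H}$.

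Let $M=1$ and $\mathcal X=[0,1]$, and let $P$ be uniform on $[0,1]$. Put $n_1=2$ and $n_{p+1}=4n_p^3$. Enumerate all families consisting, for some $p$, of $n_p$ disjoint rational subintervals of $[0,1]$ with total length at most $1/10$. Let $\mathcal C_j$ consist of the unions of exactly half the intervals in family $j$, and put $F_j:=\{0\}\cup\{1-1_B:B\in\mathcal C_j\}$.

Split $O_j:=(4^{-j},2\cdot4^{-j})$ into Borel sets $O_{j,g}$, $g\in F_j$, each having positive measure in every subinterval of $O_j$. Define

$$v(x,\xi):=\sum_j\sum_{g\in F_j}g(\xi)\operatorname{Leb}(O_{j,g}\cap(-\infty,x]).$$

Assumption 2.1 holds with $\kappa=1$. On the closure of $O_j$ we have $\partial^{\rm Cl}\vartheta^N=[0,1-\min_{B\in\mathcal C_j}P_N(B)]$, and likewise for $\vartheta$ and $P$. At $0$ the right endpoints are the upper limits in $j$, and elsewhere both sets are $\{0\}$. Therefore

$$\Delta^N_{\mathbb H}=\sup_j\Big|\min_{B\in\mathcal C_j}P_N(B)-\min_{B\in\mathcal C_j}P(B)\Big|.$$

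The second minimum is at most $1/20$. If $N=n_p$, then w.p.1 some family has one sample point in each interval, so $\Delta_{\mathbb H}^N\ge9/20$.

If $N=n_p^3$, the first minimum is zero for families with more than $n_p$ intervals. For the other families, the difference is at most $N^{1/3}\sup_J|P_N(J)-P(J)|$, where $J$ runs over intervals. This tends to zero w.p.1 by the Dvoretzky–Kiefer–Wolfowitz inequality. Hence $\liminf\Delta^N_{\mathbb H}\le1/20$ and $\limsup\Delta^N_{\mathbb H}\ge9/20$ w.p.1.

## 4. Sample average approximation

Subdifferentials are not additive, but difference quotients are. We first express both subdifferentials through limits of difference quotients. We then prove an LDP for the averages of these limits.

### 4.1. Tangent functions

Let $f$ be Lipschitz near $z$. A *tangent* of $f$ at $z$ is a uniform limit, on the closed unit ball $\mathcal B$, of quotients

$$h\mapsto\frac{f(z_j+t_jh)-f(z_j)}{t_j},\qquad z_j\to z,\quad t_j\downarrow0.$$

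By the Arzelà–Ascoli theorem, the tangents form a nonempty compact set $Tf(z)$. Put $w^*(a):=\max_{h\in\mathcal B}(a^Th-w(h))$, which is nonnegative when $w(0)=0$.

The first formula below is a form of the characterization of weak stationarity studied by Kruger [10,11]. We give a proof.

**Lemma 4.1** *For every $a$,*
$$d(a,\partial^{\lim}f(z))=\min_{w\in Tf(z)}w^*(a),\qquad d(a,\partial^{\rm Cl}f(z))=\min_{w\in\overline{\operatorname{conv}}\,Tf(z)}w^*(a).\tag{8}$$

*Proof* Let $b\in\partial^{\lim}f(z)$, and take regular subgradients $b_j\to b$ at points $z_j\to z$. For small enough $t_j$, the quotient at $(z_j,t_j)$ is at least $b_j^Th-1/j$ on $\mathcal B$. So some tangent satisfies $w(h)\ge b^Th$, and then $w^*(a)\le\|a-b\|$. Taking convex combinations gives the same for $b\in\partial^{\rm Cl}f(z)$, with $w\in\operatorname{conv}Tf(z)$. This proves "$\ge$" in both formulas.

Conversely, let $w$ be the limit of quotients $w_j$ at $(z_j,t_j)$, and let $\eta>w^*(a)$. For large $j$, the function $w_j(h)-a^Th+\eta\|h\|$ vanishes at $0$ and is positive on the unit sphere. It therefore has an interior minimizer $h_j$. Fermat's rule and the sum rule give $d(a,\partial^{\lim}f(z_j+t_jh_j))\le\eta$. Letting $j\to\infty$ proves the first formula.

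Finally, every $w\in\overline{\operatorname{conv}}\,Tf(z)$ is bounded above by the Clarke derivative $f^o(z;\cdot)$. Hence $w^*(a)\ge\max_{h\in\mathcal B}(a^Th-f^o(z;h))=d(a,\partial^{\rm Cl}f(z))$. ■

Let $E$ be the space of tuples $w=(w_1,\dots,w_M)$, where $w_i$ is continuous on the unit ball of $\mathbb R^{m_i}$ and $w_i(0)=0$. Put

$$\|w\|:=\Big(\sum_i\|w_i\|_\infty^2\Big)^{1/2},\qquad\rho(a,w):=\Big(\sum_iw_i^*(a_i)^2\Big)^{1/2}.$$

The function $\rho$ is 1-Lipschitz in each argument, and $\rho(a,w)=0$ implies $\|a\|\le\|w\|$. Let $W\subset E$ be the compact convex set of tuples of 1-Lipschitz functions.

Let $x\in\mathcal X$ and $s=(\xi^1,\dots,\xi^N)$. Define $T_N(x,s)\subset W^N$ to be the set of $(w^1,\dots,w^N)$ with the following property: for each $i$, there is one sequence $(z_j,t_j)\to(x_i,0)$ along which the quotients of $v_i(\cdot,x_{-i},\xi^n)/\kappa(\xi^n)$ converge to $w_i^n$ for all $n$. In the Clarke case, replace this set by its closed convex hull.

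The set $T_N(x,s)$ is nonempty and compact. By the Arzelà–Ascoli theorem, its projection onto any subset of the sample indices equals the corresponding set for that subsample. The same theorem and Lemma 4.1 give

$$d(a,\mathcal A\vartheta^N(x))=\min_{w\in T_N(x,s)}\rho\Big(a,\frac1N\sum_n\kappa(\xi^n)w^n\Big).\tag{9}$$

We also need a standard estimate. For independent random elements $w^n$ of $W$ and real numbers $c_n$,

$$\mathbb E\Big\|\sum_nc_n(w^n-\mathbb Ew^n)\Big\|\le c_0\Big(\sum_nc_n^2\Big)^{1/2},\tag{10}$$

where $c_0$ depends only on $m_1,\dots,m_M$. Indeed, each component of the sum vanishes at $0$. By Hoeffding's inequality, its increments are sub-Gaussian with variance parameter $\|h-h'\|^2\sum c_n^2$. Dudley's entropy bound [20, Corollary 2.2.8] on the unit ball gives (10).

### 4.2. Large deviations of sets of averages

The next lemma is a version of the LDP for U-statistics; see Eichelsbacher and Schmock [8].

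**Lemma 4.2** *For $t=1,2,\dots$, let $\phi_t:\Xi^{k_t}\to\mathbb R$ have all exponential moments under $P^{k_t}$. Let $U_t(s)$ be its average over the ordered $k_t$-tuples of distinct sample indices, with $U_t(s):=0$ if $N<k_t$. Then $U(s):=(U_t(s))_t\in\mathbb R^{\mathbb N}$ has the Sanov property, with limits $U(\mu):=(\mu^{k_t}\phi_t)_t$.*

*Proof* By (6), the kernels are integrable under each $\mu\in\mathcal P$. Property (S1) is the strong law for U-statistics [15, Section 5.4].

By truncation and Lusin's theorem, choose bounded continuous $\phi_{t,p}$ such that $e:=|\phi_t-\phi_{t,p}|$ satisfies $P^k\exp(pe)\le2$, where $k=k_t$. By (6), $\mu^ke\le(k\alpha+\log2)/p$ on $\mathcal P_\alpha$. Give $\mathbb R^{\mathbb N}$ the metric $\sum_t2^{-t}\min(1,|z_t-z_t'|)$. The weakly continuous maps $U^{(p)}(\mu):=(\mu^{k_t}\phi_{t,p})_t$ then converge to $U$ uniformly on $\mathcal P_\alpha$. This proves (S2).

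The U-statistic $\bar e$ of $e$ is an average, over permutations, of means of $\lfloor N/k\rfloor$ iid terms. Jensen's and Markov's inequalities give

$$\operatorname{Prob}\{\bar e>\delta\}\le\exp\big(-\lfloor N/k\rfloor(p\delta-\log2)\big).$$

Also $|U_t(s)-P_N^k\phi_{t,p}|\le\bar e+k^2\|\phi_{t,p}\|_\infty/N$. Hence, for every $\delta>0$,

$$\lim_{p\to\infty}\limsup_N\tfrac1N\log\operatorname{Prob}\{d(U(s),U^{(p)}(P_N))>\delta\}=-\infty.$$

This and the uniform convergence on level sets are the hypotheses of the approximate contraction principle [7, Theorem 4.2.23]. Applied to Sanov's theorem for $P_N$, that principle gives (S3). ■

Let $\Lambda$ be a compact metric space. A *projective system* is a sequence of measurable maps $J_N:\Xi^N\to\mathcal K(\Lambda\times W^N)$ with the following property. For all distinct $n_1,\dots,n_k$, the map $(\lambda,w)\mapsto(\lambda,w^{n_1},\dots,w^{n_k})$ takes $J_N(\xi^1,\dots,\xi^N)$ onto $J_k(\xi^{n_1},\dots,\xi^{n_k})$. Its set of averages is

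$$R(s):=\Big\{\Big(\lambda,\frac1N\sum_n\kappa(\xi^n)w^n\Big):(\lambda,w)\in J_N(s)\Big\}\in\mathcal K(\Lambda\times E).$$

We describe its limit by Young measures. Let $\nu$ be a Borel probability kernel from $\Xi$ to $W$. Call $(\lambda,\nu)$ *$\mu$-compatible* if, for every $k$,
$$(\lambda,w^1,\dots,w^k)\in J_k(\xi^1,\dots,\xi^k)\quad\text{w.p.1}$$
when the pairs $(\xi^n,w^n)$ are iid with law $\mu\otimes\nu$. Let $\mathcal G$ be the set of $P$-compatible pairs. Put

$$g_\nu(\xi):=\kappa(\xi)\int w\,\nu(\xi,dw),\qquad R_\mu:=\{(\lambda,\mu g_\nu):(\lambda,\nu)\in\mathcal G\}.\tag{11}$$

**Proposition 4.1** *For every projective system, the sets $R_\mu$, $\mu\in\mathcal P$, are nonempty and compact, and $R(s)$ has the Sanov property with limits $R_\mu$.*

*Proof* We show that countably many U-statistics determine $R(s)$ asymptotically. Write $P_s$ for the empirical measure of $s$.

*Step 1: choice of the statistics.* Define $\psi_k:\Xi^k\to C(\Lambda\times W^k)$ by
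$$\psi_k(s)(\lambda,w):=\min\{1,d((\lambda,w),J_k(s))\}.$$
This is a bounded measurable map into a separable Banach space. So there are continuous maps $\psi_{k,p}$, of norm at most $1$, such that $e_{k,p}:=\|\psi_k-\psi_{k,p}\|\to0$ $P^k$-almost everywhere as $p\to\infty$. Then $\mu^ke_{k,p}\to0$ for every $\mu\in\mathcal P$. As in Lemma 4.2, choose bounded continuous $\kappa_p$ with $\mu|\kappa-\kappa_p|\to0$ for every $\mu\in\mathcal P$.

Choose $\mu_1,\mu_2,\dots\in\mathcal P$ whose densities are dense, in $L^1(\kappa P)$, among the densities of members of $\mathcal P$. The map $(\lambda,\nu)\mapsto(\lambda,(\mu_qg_\nu)_q)$ takes $\mathcal G$ into a separable metrizable space. Choose a countable $\mathcal G_0\subset\mathcal G$ whose image is dense in that of $\mathcal G$. Since $\|g_\nu\|\le\sqrt M\kappa$, the points $(\lambda,\mu g_\nu)$ with $(\lambda,\nu)\in\mathcal G_0$ are dense in $R_\mu$, for every $\mu\in\mathcal P$.

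Apply Lemma 4.2 to the following countable family:

* a convergence-determining sequence of bounded continuous functions on $\Xi$;
* the functions $\kappa$, $|\kappa-\kappa_p|$ and $e_{k,p}$;
* the functions $\xi\mapsto g_\nu(\xi)_i(h)$, for $(\lambda,\nu)\in\mathcal G_0$, all $i$ and rational $h$.

Say that samples $s_j$, of sizes $N_j\to\infty$, *follow* $\mu\in\mathcal P$ if $U(s_j)\to U(\mu)$.

*Step 2: outer limits.* Let $s_j$ follow $\mu$, and let $(\lambda_j,w_j)\in J_{N_j}(s_j)$. Let $\pi_j$ be the empirical measure of the pairs $(\xi_j^n,w_j^n)$. Its first marginal converges weakly to $\mu$, and $W$ is compact. Along a subsequence, therefore, $\lambda_j\to\lambda$ and $\pi_j\to\pi=\mu\otimes\nu$ for some kernel $\nu$.

By projectivity, $\psi_k$ vanishes at $\lambda_j$ and any $k$ of these pairs with distinct indices. Tuples with a repeated index have $\pi_j^k$-mass at most $k^2/N_j$. Hence $\int\psi_{k,p}\,d(\delta_{\lambda_j}\otimes\pi_j^k)$ is at most $k^2/N_j$ plus the U-statistic of $e_{k,p}$. The integrand is bounded and jointly continuous, so we may pass to the limit. This gives

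$$\int\psi_k\,d(\delta_\lambda\otimes\pi^k)\le\int\psi_{k,p}\,d(\delta_\lambda\otimes\pi^k)+\mu^ke_{k,p}\le2\mu^ke_{k,p}.$$

Letting $p\to\infty$ shows that $(\lambda,\nu)$ is $\mu$-compatible.

Moreover, $\int\kappa_pw\,d\pi_j\to\int\kappa_pw\,d\pi$ pointwise in $h$. These functions are equi-Lipschitz, so they converge in $E$. Since $P_{s_j}|\kappa-\kappa_p|\to\mu|\kappa-\kappa_p|$, it follows that $\int\kappa w\,d\pi_j\to\mu g_\nu$.

*Step 3: extension of the kernel.* We show that this limit $(\lambda,\mu g_\nu)$ belongs to $R_\mu$. Put $A:=\{d\mu/dP>0\}$, and draw iid pairs $(\xi^n,u^n)$ from $P\otimes\nu$. The following three statements hold w.p.1:

* the initial segments of $(\xi^n)$ follow $P$;
* $(\lambda,(u^n))\in J_k((\xi^n))$ for every set of $k$ indices with all $\xi^n\in A$, because $1_AP\ll\mu$;
* $N^{-1}\sum_{n\le N}1_A(\xi^n)\delta_{(\xi^n,u^n)}\to(1_AP)\otimes\nu$ weakly.

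Fix such an outcome. The projections are onto, so for large $N$ there is $(\lambda,w_N)\in J_N(\xi^1,\dots,\xi^N)$ with $w_N^n=u^n$ whenever $\xi^n\in A$. Step 2 now gives $(\lambda,\nu')\in\mathcal G$ with $P\otimes\nu'\ge(1_AP)\otimes\nu$. Both measures give mass $P(A)$ to $A\times W$, so they agree there. Hence $\mu g_{\nu'}=\mu g_\nu$.

Thus every cluster point of the sets $R(s_j)$ belongs to $R_\mu$.

*Step 4: inner limits.* Call a sample $s$ *good* if, for every $(\lambda,\nu)\in\mathcal G_0$, independent draws $w^n\sim\nu(\xi^n,\cdot)$ satisfy $(\lambda,w)\in J_N(s)$ w.p.1. By Fubini's theorem, $P^N$-almost every sample is good. For a good sample and $(\lambda,\nu)\in\mathcal G_0$, estimate (10) gives

$$d((\lambda,P_sg_\nu),R(s))^2\le\frac{c_0^2}{N^2}\sum_n\kappa(\xi^n)^2\le c_0^2\,(P_s\kappa)\Big(\frac{\|\kappa_p\|_\infty}N+P_s|\kappa-\kappa_p|\Big).$$

Let good samples $s_j$ follow $\mu$. Letting first $j$ and then $p$ tend to infinity shows that this distance tends to zero. Also $P_{s_j}g_\nu\to\mu g_\nu$ at rational points, and hence in $E$. By density, every point of the closure of $R_\mu$ is a limit of points of $R(s_j)$.

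All the sets $R(s_j)$ lie in the compact set $\Lambda\times(\sup_jP_{s_j}\kappa)W$. Together with Step 3, this proves:

$$\text{if good samples }s_j\text{ follow }\mu,\text{ then }R_\mu\in\mathcal K(\Lambda\times E)\text{ and }\mathbb H(R(s_j),R_\mu)\to0.\tag{12}$$

*Step 5: the Sanov property.* The initial segments of an iid sequence from $\mu$ are good and follow $\mu$, w.p.1. So (12) gives compactness, nonemptiness and (S1).

Let $\mu_j\to\mu$ in $\mathcal P_\alpha$. By (S1), choose good samples $s_j$ of size at least $j$ with $d(U(s_j),U(\mu_j))\le1/j$ and $\mathbb H(R(s_j),R_{\mu_j})\le1/j$. By Lemma 4.2 they follow $\mu$. Now (12) gives $R_{\mu_j}\to R_\mu$, which is (S2).

Let $O$ be open and $R_\mu\in O$. By (12), there is an open neighbourhood $O_\mu$ of $U(\mu)$ such that every sufficiently large good sample with $U(s)\in O_\mu$ has $R(s)\in O$. The lower bound for $U$ gives
$$\liminf_N\tfrac1N\log\operatorname{Prob}\{R(s)\in O\}\ge-\operatorname{Ent}(\mu).$$

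Let $F$ be closed and $0\le\alpha<\inf\{\operatorname{Ent}(\mu):R_\mu\in F\}$. Apply the same observation to the complement of $F$ and each $\mu\in\mathcal P_\alpha$. Finitely many sets $O_\mu$ cover the compact set $U(\mathcal P_\alpha)$. For large good samples, $R(s)\in F$ forces $U(s)$ to lie outside their union. The upper bound for $U$ gives
$$\limsup_N\tfrac1N\log\operatorname{Prob}\{R(s)\in F\}\le-\alpha.$$
The level sets of the rate are compact by (S2). This proves (S3). ■

### 4.3. Convergence of the subdifferentials

We can now state the main result.

**Theorem 4.1** *Let Assumption 2.1 hold, and let $\partial$ be the Clarke or the limiting subdifferential.*

(i) *The graphs $G^N$ have the Sanov property in $\mathcal K(\mathcal X\times\mathbb R^m)$, with nonrandom limits $G_\mu$. In particular, $\mathbb H(G^N,G_P)\to0$ w.p.1, and $G^N$ satisfies the LDP with rate*
$$\mathcal I(G)=\inf\{\operatorname{Ent}(\mu):G_\mu=G\}.$$

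(ii) *Let $\Gamma_\mu(x)$ be the section of $G_\mu$ at $x$. For each $x\in\mathcal X$ and $\mu\in\mathcal P$, we have $\mathbb H(\bar{\mathcal A}\vartheta^N(x),\Gamma_\mu(x))\to0$ w.p.1 under sampling from $\mu$. Moreover, $\mathcal A\vartheta(x)\subset\Gamma_P(x)$.*

(iii) *The errors $\Delta^N$ have the Sanov property, with limits $\Delta_\mu$. Put $\beta(\epsilon):=\inf\{\operatorname{Ent}(\mu):\Delta_\mu\ge\epsilon\}$. Then*
$$\limsup_N\tfrac1N\log\operatorname{Prob}\{\Delta^N\ge\epsilon\}\le-\beta(\epsilon)$$
*for every $\epsilon>0$. For all but countably many $\epsilon$, the limit exists and equals $-\beta(\epsilon)$.*

(iv) *We have $\beta(\epsilon)>0$ if and only if $\epsilon>\Delta_P$. Hence (4) holds if and only if $\Delta^N\to0$ w.p.1. If $\kappa\le C$, then*
$$\beta(\epsilon)\ge\frac{(\epsilon-\Delta_P)^2}{2MC^2}\qquad(\epsilon\ge\Delta_P).$$

*Proof* Let $\ell$ be a Borel map from $\mathcal X$ into a compact metric space $\Lambda$. Define

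$$J_N(s):=\operatorname{cl}\{(\ell(x),w):x\in\mathcal X,\ w\in T_N(x,s)\}.$$

By compactness, $J_N$ inherits the projection property of $T_N$.

We check measurability. In the limiting case, $T_N(x,s)$ is the decreasing limit, as $p\to\infty$, of the closures of countable families of quotients. These are the quotients at $(x_i+q_i,t_i)$ with rational $q_i,t_i$ satisfying $\|q_i\|<1/p$ and $0<t_i<1/p$. So $T_N$ is Borel in $(x,s)$, and so is its closed convex hull. The distance from a fixed point to $J_N(s)$ is an infimum over $x$ of a Borel function, and is therefore universally measurable. Hence Proposition 4.1 applies.

To pass from tangents to subgradients, put

$$\Phi(R):=\{(\lambda,b):\rho(b,w)=0\text{ for some }(\lambda,w)\in R\}.$$

This set is compact when $R$ is. Let $\mathfrak R$ be the class of $R\in\mathcal K(\Lambda\times E)$ such that

$$\text{for all }(\lambda,w)\in R\text{ and }a\in\mathbb R^m,\text{ some }(\lambda,b)\in\Phi(R)\text{ has }\|a-b\|\le\rho(a,w).\tag{13}$$

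Passing to convergent subsequences shows that (13) is preserved under Hausdorff limits and under taking closures of relatively compact sets. By (9), every $R(s)$ therefore lies in the closed class $\mathfrak R$, and so does every $R_\mu$. Formula (9) also gives

$$\Phi(R(s))=\operatorname{cl}\{(\ell(x),a):x\in\mathcal X,\ a\in\mathcal A\vartheta^N(x)\}.\tag{14}$$

The map $\Phi$ is 1-Lipschitz on $\mathfrak R$. To see this, let $(\lambda,w)\in R$ and $\rho(a,w)=0$, and take a nearest point $(\lambda',w')\in R'$. Then $\rho(a,w')\le\|w-w'\|$. By (13), some $(\lambda',b)\in\Phi(R')$ is within $\mathbb H(R,R')$ of $(\lambda,a)$. Consequently the sets (14) have the Sanov property, with limits $\Phi(R_\mu)$.

Part (i). Take $\Lambda=\mathcal X$ and $\ell(x)=x$.

Part (ii). With the same $\ell$, the sets $J_N(s)\cap(\{x\}\times W^N)$ form a projective system. Its compatible pairs are the members of $\mathcal G$ with label $x$. The map $\Phi$ and property (13) act on each section separately. So Proposition 4.1 gives the convergence of the sections.

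For the inclusion, first take the limiting subdifferential and $a\in\mathcal A\vartheta(x)$. By Lemma 4.1, there are nonrandom sequences of base points and steps whose normalized quotients $q_j(\xi)\in W$ satisfy $\rho(a,P(\kappa q_j))\to0$. By (9) and compactness,

$$d(a,\mathcal A\vartheta^N(x))\le\liminf_j\|P_N(\kappa q_j)-P(\kappa q_j)\|.$$

Fatou's lemma, symmetrization and (10) bound the expectation of the left side by $2c_0(P\kappa^2/N)^{1/2}$. Taking convex combinations gives the same bound in the Clarke case. Hence $a\in\Gamma_P(x)$.

Part (iii). Take $\ell(x)=\mathcal A\vartheta(x)$, with values in the compact space $\Lambda=\mathcal K(\sqrt M(P\kappa)\mathcal B)$. This map is Borel, because the tangent sets of the $\vartheta_i$ are Borel in $x$ and determine it continuously through (8).

The error $\Delta^N$ is the maximum of the continuous function $(A,a)\mapsto d(a,A)$ over the set (14). So it has the Sanov property. Apply the LDP to $[\epsilon,\infty)$ and $(\epsilon,\infty)$. The resulting exponents are $\beta(\epsilon)$ and its right limit $\beta(\epsilon+)$. They agree outside a countable set, since $\beta$ is nondecreasing.

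Part (iv). By (S2), the infimum defining $\beta$ is attained when finite, and $\operatorname{Ent}$ vanishes only at $P$. This proves the first claim. If $\Delta_P=0$, then (4) follows. If $0<\epsilon<\Delta_P$, the probability in (4) tends to one.

If $\kappa\le C$, Pinsker's inequality gives $\|\mu g_\nu-Pg_\nu\|\le C\sqrt{2M\operatorname{Ent}(\mu)}$ for every $\nu$. By (11) and (13), each point of $\Phi(R_\mu)$ is within this distance of a point of $\Phi(R_P)$ with the same label. Thus $\Delta_\mu\le\Delta_P+C\sqrt{2M\operatorname{Ent}(\mu)}$, which gives the bound. ■

### 4.4. Nash stationary points

For $\mu\in\mathcal P$, $x\in\mathcal X$ and $\epsilon>0$, define

$$S_\mu:=\{x\in\mathcal X:0\in\Gamma_\mu(x)+\mathcal N_X(x)\},\qquad I(x):=\inf\{\operatorname{Ent}(\mu):x\in S_\mu\},$$
$$\gamma(\epsilon):=\inf\{I(x):x\in\mathcal X,\ d(x,X^*)\ge\epsilon\}.$$

**Theorem 4.2** *Let Assumption 2.1 hold, and let $\partial$ be either subdifferential.*

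(i) *The function $I$ has compact level sets, and $\{I=0\}=S_P\supset X^*$. We have $\gamma(\epsilon)>0$ for all $\epsilon>0$ if and only if $S_P\subset\operatorname{cl}X^*$.*

(ii) *If $0\le\delta_N\to0$ and $F\subset\mathcal X$ is closed, then*
$$\limsup_N\tfrac1N\log\operatorname{Prob}\{S^N_{\delta_N}\cap F\ne\emptyset\}\le-\inf_FI.$$

(iii) *Suppose that $\delta_N$ is a positive constant, or that $\kappa$ is bounded and $\sqrt N\delta_N\to\infty$. If $O$ is open in $\mathcal X$, then*
$$\liminf_N\tfrac1N\log\operatorname{Prob}\{S^N_{\delta_N}\cap O\ne\emptyset\}\ge-\inf_OI.$$
*In particular, if $\kappa$ is bounded, $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$, then for all but countably many $\epsilon>0$,*
$$\lim_N\tfrac1N\log\operatorname{Prob}\{d(x,X^*)\ge\epsilon\text{ for some }x\in S^N_{\delta_N}\}=-\gamma(\epsilon).\tag{15}$$

(iv) *Let $x^N$ be measurable, with $x^N\in S_0^N$ w.p.1. The upper limit in (5) is at most $-\gamma(\epsilon)$. If each $S_\mu$ has at most one point, then $x^N$ satisfies the LDP with rate $I$.*

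*Proof* Part (i). By (S2), the set
$$\{(\mu,x,a):\mu\in\mathcal P_\alpha,\ (x,a)\in G_\mu,\ r(x,a)=0\}$$
is compact. So the infimum defining $I$ is attained when finite, and $\{I\le\alpha\}$ is the projection of this set. The claims follow from this and Theorem 4.1(ii).

Part (ii). For nonempty $F$, the function $\theta_F(G):=\min_{(x,a)\in G}[d(x,F)+r(x,a)]$ is continuous in $G$. The event in question implies $\theta_F(G^N)\le\delta_N$. For each $\delta>0$, Theorem 4.1(i) therefore bounds the upper limit by $-\inf\{\mathcal I(G):\theta_F(G)\le\delta\}$. Since $\mathcal I$ has compact level sets, this infimum increases to $\inf_{\theta_F=0}\mathcal I=\inf_FI$ as $\delta\downarrow0$.

Part (iii). Take $\mu\in\mathcal P$, $x\in O\cap S_\mu$ and $a\in\Gamma_\mu(x)$ with $r(x,a)=0$. Let
$$\Omega_N:=\{d(a,\bar{\mathcal A}\vartheta^N(x))<\delta_N\}.$$
The residual is continuous, and is 1-Lipschitz in $a$. Hence $S^N_{\delta_N}$ meets $O$ on $\Omega_N$.

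We claim that $\mu^N(\Omega_N)\to1$. For constant $\delta_N$ this is Theorem 4.1(ii). If $\kappa\le C$, choose $(x,\nu)\in\mathcal G$ with $\rho(a,\mu g_\nu)=0$, and draw iid pairs $(\xi^n,w^n)$ from $\mu\otimes\nu$. By compatibility, (13) and (14), w.p.1

$$d(a,\bar{\mathcal A}\vartheta^N(x))\le\Big\|\frac1N\sum_n\kappa(\xi^n)w^n-\mu g_\nu\Big\|.$$

Apply (10) to $\kappa(\xi^n)w^n/C\in W$. The right side has mean at most $c_0C/\sqrt N=o(\delta_N)$, which proves the claim.

Now apply (6) to $\phi=-1_{\Omega_N}\log P^N(\Omega_N)$. This gives

$$\log P^N(\Omega_N)\ge-\frac{N\operatorname{Ent}(\mu)+\log2}{\mu^N(\Omega_N)},$$

and the lower bound follows. With (ii), it gives (15) whenever $\gamma(\epsilon)=\gamma(\epsilon+)$.

Part (iv). The upper bounds follow from (ii) with $\delta_N=0$. For the lower bound, let $O\ne\mathcal X$ be open and $S_\mu=\{x\}\subset O$. The open set $\{\theta_{\mathcal X\setminus O}>0\}$ contains $G_\mu$, and $x^N\in O$ whenever $G^N$ belongs to it. Apply Theorem 4.1(i). ■

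For the problem of Section 3.1 with $1/2<c<1$, formula (7) gives $\Gamma_\mu(0)=c+\max(p,1-p)[-1,1]$, where $p=\mu\{\zeta=1\}$. Hence
$$I(0)=\log2+c\log c+(1-c)\log(1-c).$$
Averaging the scenario subdifferentials would give the exponent $0$. Using the derivatives of the expected costs under $\mu\in\mathcal P$, which all equal $c$ at the origin, would give $\infty$.

### 4.5. Explicit exponents and the necessity of regularity

Put $\mathcal Av(x,\xi):=\prod_i\partial^{\rm Cl}_{x_i}v_i(x,\xi)$. We compute $\Gamma_\mu$ in two settings.

**Assumption 4.1** *For each $x\in\mathcal X$, the following hold for almost every $\xi$:*

(a) *each $v_i(\cdot,x_{-i},\xi)$ is Clarke regular at $x_i$;*

(b) *$\mathcal Av(\cdot,\xi)$ is osc at $x$ relative to $\mathcal X$.*

**Assumption 4.2** *The law $P$ has a Lebesgue density, and each $f_i(\cdot,\cdot,\xi)$ is continuously differentiable. Moreover, $Q\subset\mathbb R^d$ and*
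$$H(x,y,\xi)=H_0(y)+Bx+\xi,$$
*where $H_0$ is continuous and strongly monotone on $Q$, and the blocks of $B=(B_1,\dots,B_M)$ have a common range $V$.*

The range condition holds when $M=1$, when each $B_i$ is onto, and when the followers react only to the leaders' total supply. No smoothness or definability of $Q$ or $H_0$ is required.

Let $D$ be a bounded Borel map from $\mathbb R^d$ to a Euclidean space, and let $V\subset\mathbb R^d$ be a subspace. Call $\Theta$ an *essential limit* of $D(z+u)$ as $u\to0$ in $V$ if, for every $\epsilon>0$, the set
$$\{u\in V:\|u\|<\epsilon,\ \|D(z+u)-\Theta\|<\epsilon\}$$
has positive measure in $V$. Let $\mathcal D(z)$ be the set of these limits.

The next lemma says that independent translates attain their essential limits simultaneously. It is in the spirit of Talagrand's work on translations and Riemann measurability [17].

**Lemma 4.3** *For almost every $(z^1,\dots,z^N)\in(\mathbb R^d)^N$, every element of $\prod_n\mathcal D(z^n)$ is an essential limit of $(D(z^n+u))_{n\le N}$ as $u\to0$ in $V$.*

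*Proof* Let $A_1,\dots,A_N$ be preimages under $D$ of open balls with rational centres and radii. Let $O\subset V$ be an open ball about $0$ with rational radius. Let $A_n^*$ be the set of $z$ such that $\{u\in V:z+u\in A_n\}$ has positive measure in every neighbourhood of $0$.

There are countably many such choices. It therefore suffices to show that, for almost every $z\in\prod_nA_n^*$, the set $\{u\in O:z^n+u\in A_n\text{ for all }n\}$ has positive measure. For $0\le j\le N$, put

$$F_j(z,u):=\prod_{n\le j}1_{A_n}(z^n+u)\prod_{n>j}1_{A_n^*}(z^n+u),\qquad Z_j:=\{z:F_j(z,u)=0\text{ for a.e. }u\in O\}.$$

We claim that $Z_j\setminus Z_{j-1}$ is null for $j\ge1$. Fix $z^j$, and let $Z$ be a bounded measurable subset of the section of $Z_j$ at $z^j$. Let $g(u)$ be the integral over $Z$ of the product of the factors of $F_j$ with $n\ne j$. Translation is continuous in $L^1_{\rm loc}$, so $g$ is continuous.

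By Fubini's theorem, $g(u)=0$ for almost every $u\in O$ with $z^j+u\in A_j$. By continuity, $g(u)=0$ for every $u\in O$ with $z^j+u\in A_j^*$. Another application of Fubini's theorem proves the claim.

Finally, for bounded measurable $Z\subset Z_0$, the continuous function $u\mapsto\int_ZF_0(z,u)\,dz$ vanishes almost everywhere in $O$, and hence at $0$. So $Z_0\cap\prod_nA_n^*$ is null. By the claim, so is $Z_N\cap\prod_nA_n^*$. ■

**Theorem 4.3** *Let Assumption 2.1 hold, together with Assumption 4.1 or Assumption 4.2. For both subdifferentials, all $x\in\mathcal X$ and all $\mu\in\mathcal P$,*

$$\Gamma_\mu(x)=\int\mathcal Av(x,\xi)\,d\mu,\qquad I(x)=\sup_{u\in\mathcal T_X(x)}\Big\{-\log\mathbb E\exp\Big(\sum_{i=1}^M(v_i)^o_{x_i}(x,\xi;u_i)\Big)\Big\}.\tag{16}$$

(i) *Under Assumption 4.1, $S_P=X^*$, so (5) holds for $x^N$ as in Theorem 4.2(iv). If $\mathcal A\vartheta$ is also Hausdorff continuous on $\mathcal X$, then (4) holds.*

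(ii) *Under Assumption 4.2, $\Delta^N_{\mathbb H}=\Delta^N$ and*
$$\Delta_\mu=\max_{x\in\mathcal X}\mathbb D(\Gamma_\mu(x),\mathcal A\vartheta(x)).\tag{17}$$
*In this case (3), (4) and Assumption 4.1(a) are equivalent.*

*Proof* If $\mathcal A\vartheta$ is continuous on $\mathcal X$, then $\Delta^N=\max_{(x,a)\in G^N}d(a,\mathcal A\vartheta(x))$. Formula (17) then follows from Theorem 4.1(i). Also, under Assumption 4.1(b), the Clarke sum rule at nearby points gives, for each $x$ and w.p.1,

$$\bar{\mathcal A}\vartheta^N(x)\subset\frac1N\sum_n\mathcal Av(x,\xi^n).\tag{18}$$

We shall use the Artstein–Vitale theorem [1]: averages of iid, integrably bounded compact sets converge w.p.1 to the Aumann integral of their convex hull.

Part (i). By regularity, the right side of (18) equals $\mathcal A\vartheta^N(x)$ for both subdifferentials. Theorem 4.1(ii) gives the formula for $\Gamma_\mu$. By [5, Theorem 2.7.2], each $\vartheta_i$ is regular in $x_i$ and $\Gamma_P=\mathcal A\vartheta$. The assertions follow from Theorem 4.2, formula (17) and Theorem 4.1(iv).

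Part (ii). By strong monotonicity, $y(x,\xi)=Y(Bx+\xi)$ for a Lipschitz map $Y$ [9, Theorem 2.3.3]. Let $D(z)$ be the derivative at $0$ of $u\mapsto Y(z+u)$ on $V$, and set $D(z):=0$ where it does not exist. By Rademacher's theorem, the derivative exists almost everywhere on each translate of $V$, and hence almost everywhere on $\mathbb R^d$.

Evaluating the gradients of $f_i$ at $(x,Y(Bx+\xi),\xi)$, put

$$b_i(x,\xi,\Theta):=\nabla_{x_i}f_i+(\Theta B_i)^T\nabla_yf_i,\qquad\mathcal E(x,\xi):=\prod_i\{b_i(x,\xi,\Theta):\Theta\in\mathcal D(Bx+\xi)\}.$$

The map $b_i$ is continuous in $(x,\Theta)$. Wherever the derivative defining $D(Bx+\xi)$ exists, $\nabla_{x_i}v_i(x,\xi)=b_i(x,\xi,D(Bx+\xi))$.

The graph of $u\mapsto\mathcal D(z+u)$ over $V$ is the support of the image of Lebesgue measure under $u\mapsto(u,D(z+u))$. So it is closed, and it contains $(u,D(z+u))$ for almost every $u$. Each $B_i$ maps onto $V$. Clarke's gradient formula, in which any null set may be discarded [5, Theorem 2.5.1], therefore gives $\mathcal Av=\operatorname{conv}\mathcal E$. Since $Bx$ varies within $V$, this map is osc in $x$. Thus (18) holds.

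Fix $x$ and $\mu\in\mathcal P$. The vector $(Bx+\xi^n)_{n\le N}$ has a density, so Lemma 4.3 applies w.p.1. For each $i$ and any $\Theta^n\in\mathcal D(Bx+\xi^n)$, the average $N^{-1}\sum_nb_i(x,\xi^n,\Theta^n)$ is then a limit of gradients of $\vartheta_i^N(\cdot,x_{-i})$ at points tending to $x_i$. Hence, for both subdifferentials,

$$\frac1N\sum_n\mathcal E(x,\xi^n)\subset\mathcal A\vartheta^N(x)\subset\bar{\mathcal A}\vartheta^N(x)\subset\frac1N\sum_n\operatorname{conv}\mathcal E(x,\xi^n).$$

The two outer sets have the same Artstein–Vitale limit. This proves the formula for $\Gamma_\mu$.

For each $x$, the function $v_i$ is differentiable in $x_i$ w.p.1. By dominated convergence, $\nabla_{x_i}\vartheta_i=\mathbb E[\nabla_{x_i}v_i]$. Continuity of translation shows that $D(Bx+\xi)$ is continuous in $x$ in probability. Since $\|\nabla_{x_i}v_i\|\le\kappa$, the gradient $\nabla_{x_i}\vartheta_i$ is continuous on $\mathcal O$. So $\mathcal A\vartheta$ is single-valued and continuous. This gives $\Delta_{\mathbb H}^N=\Delta^N$ and (17).

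By Theorem 4.1, each of (3) and (4) is now equivalent to $\Delta_P=0$. By (17), this says that $\mathbb E[\mathcal Av(x,\xi)]$ is a singleton for every $x\in\mathcal X$. Equivalently, for every such $x$, the set $\mathcal Av(x,\xi)$ is a singleton w.p.1. At a point of differentiability, a Lipschitz function is Clarke regular exactly when its Clarke subdifferential is a singleton. This proves the equivalence.

It remains to prove the formula for $I$ in both settings. Let $\sigma_u(\xi):=\sum_i(v_i)^o_{x_i}(x,\xi;u_i)$, the support function of $\mathcal Av(x,\xi)$. By separation, $x\in S_\mu$ if and only if $\mu\sigma_u\ge0$ for all $u\in\mathcal T_X(x)$. By positive homogeneity,

$$I(x)=\inf_{\mu\in\mathcal P}\ \sup_{u\in\mathcal T_X(x)}[\operatorname{Ent}(\mu)-\mu\sigma_u].$$

The bracket equals the relative entropy of $\mu$ with respect to $e^{\sigma_u}P/\mathbb E[e^{\sigma_u}]$, minus $\log\mathbb E[e^{\sigma_u}]$. So it is convex and lower semicontinuous in $\mu$, with minimum $-\log\mathbb E[e^{\sigma_u}]$. It has compact level sets for $u=0$, and it is concave in $u$. These are the hypotheses of the lop-sided minimax theorem [2, Section 6.2]. Exchanging the infimum and the supremum gives (16). ■

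Regularity can fail under Assumption 4.2. Take $M=m=d=1$, $Q=\mathbb R$, $B=1$, $f=-y$ and $\xi$ uniform on $[0,1]$. Let $H_0^{-1}$ be Lipschitz with derivative $1$ and $2$ on complementary sets, each of positive measure in every interval. Then $\vartheta$ is continuously differentiable, but $\Gamma_P\equiv[1,2]$ and $\Delta_P\ge1/2$.

**Remark 4.1** These results contain the exponential bounds of [22, Theorems 4.1(ii) and 4.2]. Almost H-calmness from above implies that, at each $(x,u)$, the Clarke derivative is upper semicontinuous w.p.1. Applying this to countably many $u$ gives Assumption 4.1(b). Condition (e) of [22] gives Assumption 4.1(a), and continuity of the expected Clarke derivative then makes $\mathcal A\vartheta$ continuous. Theorem 4.3(i) thus recovers both bounds without a calmness modulus, a bounded Lipschitz modulus or bounded support. For (5), it also dispenses with the continuity condition.

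Under Assumption 2.1, Theorem 4.1(iv) turns every uniform law (3), including those of [19], into the exponential bound (4). Theorems 4.1 and 4.2 also apply when the uniform law fails, as it does for the counterexamples in [18].

## 5. Concluding remarks

Under iid sampling and Assumption 2.1, the graphs of the sampled subdifferentials of an SEPEC always have a limit and obey an LDP. Conditions such as regularity and definability serve to identify that limit with the true subdifferential.

Two restrictions cannot simply be removed. The two-sided uniform error need not converge, by Section 3.2. The lower bound in Theorem 4.2(iii) can fail at zero tolerance. For example, let $v(x,\xi)=\xi x$, with $\xi$ uniform on $[-1,1]$ and $X=\mathcal X=[-1,1]$. Then $I\equiv0$, but w.p.1 no interior point is exactly stationary for the SAA problem.

The exponents are asymptotic. In general they are determined by the compatible kernels in (11), and we do not have a closed form. It would be useful to extend the closed form (16) to models where the noise enters the equilibrium constraint nonlinearly.

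## References

[1] Z. Artstein and R.A. Vitale, *A strong law of large numbers for random compact sets*, Ann. Probab. 3 (1975), pp. 879–882.

[2] J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*, Wiley, New York, 1984.

[3] R. Cerf, *Large deviations for sums of i.i.d. random compact sets*, Proc. Amer. Math. Soc. 127 (1999), pp. 2431–2436.

[4] X. Chen, A. Shapiro, and H. Sun, *Convergence analysis of sample average approximation of two-stage stochastic generalized equations*, SIAM J. Optim. 29 (2019), pp. 135–161.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, Math. Oper. Res. 47 (2022), pp. 209–231.

[7] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

[8] P. Eichelsbacher and U. Schmock, *Large deviations of U-empirical measures in strong topologies and applications*, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002), pp. 779–797.

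[9] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[10] A.Y. Kruger, *Stationarity and regularity of real-valued functions*, Appl. Comput. Math. 5 (2006), pp. 79–93.

[11] A.Y. Kruger, *Nonsmooth analysis: Weak stationarity*, in *Encyclopedia of Optimization*, 2nd ed., Springer, New York, 2009.

[12] V.I. Norkin and R.J-B. Wets, *On a strong graphical law of large numbers for random semicontinuous mappings*, Vestnik St. Petersburg Univ. Ser. 10, no. 3 (2013), pp. 102–111.

[13] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] F. Ruan, *On the uniform convergence of subdifferentials in stochastic optimization and learning*, arXiv:2405.10289, 2024.

[15] R.J. Serfling, *Approximation Theorems of Mathematical Statistics*, Wiley, New York, 1980.

[16] A. Shapiro and H. Xu, *Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions*, J. Math. Anal. Appl. 325 (2007), pp. 1390–1399.

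[17] M. Talagrand, *Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations*, Ann. Inst. Fourier 32 (1982), pp. 39–69.

[18] L. Tian and J.O. Royset, *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, 2025.

[19] L. Tian and J.O. Royset, *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

[20] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[21] L. Wu, *Large deviations, moderate deviations and LIL for empirical processes*, Ann. Probab. 22 (1994), pp. 17–27.

[22] D. Zhang and H. Xu, *Two-stage stochastic equilibrium problems with equilibrium constraints: modelling and numerical schemes*, Optimization (2011), doi:10.1080/02331934.2011.632418.
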